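# A Short Proof of the Dynamic Regret Bound for Particle-based Online Bayesian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler that runs on streaming data has to follow a moving target using inexact gradients. Yang, Liu and Zhang (2023) model this task as online gradient descent on the Wasserstein space. Their main theorem bounds the dynamic regret by $\mathcal O(\max(1,E_T,V_T))$, where $E_T$ is the cumulative gradient error and $V_T$ is the path length of the optimal distributions. We prove this theorem from three elementary inequalities and a telescoping sum. The proof needs no curvature bound, no geodesic trigonometry and no second moment of the errors, and it holds for every realization of the errors. It also gives the stated rate in full, whereas the original argument leaves an extra term of order $\sqrt{TE_T}$.

## 1 Introduction

When data arrive in a stream, a Bayesian learner must revise its approximation of the posterior in every round, usually from a mini-batch. Particle-based variational inference does so by moving a set of samples along a vector field. Two things limit its accuracy: the target drifts, and the vector field is known only approximately.

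Yang, Liu and Zhang (2023), cited below as YLZ, quantify both effects for the kernel-free form of their Online Particle-based Variational Inference (OPVI) algorithm. Their Theorem 8 states that the dynamic regret is $\mathcal O(\max(1,E_T,V_T))$. The argument starts from a comparison inequality for geodesic triangles under a curvature bound. It bounds the squared gradient by the optimality gap, estimates the cross terms with the error in expectation, takes square roots, and sums with Hölder's inequality. The resulting bound contains $\sqrt{TE_T}$, which the stated rate does not absorb. For instance, if $E_T\asymp T^{1/2}$ and $V_T=0$, this term has order $T^{3/4}$.

In this work, we prove the theorem with the stated rate by a shorter route. We fix one optimal coupling between the current and the optimal distribution, so the geometry reduces to expanding a square. We then bound the length of the *inexact* step directly, using the fact that the step cannot bring the cost below its minimum. The error is never squared, and no square root is taken. The proof of the main theorem consists of Appendices B and C.

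## 2 Related Work

Dynamic regret and its analysis by telescoping squared distances go back to Zinkevich (2003). For smooth convex costs whose gradients vanish at the optimum, T. Yang et al. (2016) obtain $\mathcal O(\max(1,V_T))$ with exact gradients, and our summation step is theirs. They control the step by the self-bounding inequality $\|\nabla f\|^2\le 2L(f-\min f)$. Its proof evaluates $f$ at an auxiliary point that may lie outside the decision set.

For inexact gradients, the closest work is Bedi et al. (2018), whose argument YLZ adapt. On a compact Euclidean domain, their Theorem 2 gives $\mathcal O(1+\sqrt{TE_T}+V_T)$. They obtain linear dependence on $E_T$ under zero-mean noise or a quadratic growth structure. Applying smoothness to the step actually taken, and keeping the error inside an inner product, are familiar from inexact proximal methods (Schmidt et al., 2011; Ajalloeian et al., 2019). The bound of the latter paper for convex costs contains a term linear in $T$.

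On the Wasserstein space, the coupling estimate (B.1) below is known. Guo et al. (2022) use it to bound static regret with exact gradients, and it appears earlier in Durmus et al. (2019) and Salim et al. (2020). The supplementary Appendix D adapts an idea of Cavagnari et al. (2023) and Parker (2024).

Our contribution is to combine these tools so that one inequality, (B.3), replaces both the self-bounding inequality and the moment estimates. We know of no earlier complete proof of the rate stated by YLZ.

## 3 Online Maximum a Posteriori Estimation on Euclidean Space $\mathcal W$

We first treat the Euclidean companion result, Theorem 4 of YLZ. It introduces the assumptions and shows the benefit of telescoping squared distances. The main theorem does not depend on it.

### 3.1 Preliminaries

Let $\mathcal W\subset\mathbb R^D$ be closed and convex. The cost in round $t$ is $f_t=c_t+\eta_tc_0$, a negative log-likelihood plus a weighted negative log-prior. With step size $\alpha$ and gradient error $e_t$, the update is
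$$
w_{t+1}=\Pi_{\mathcal W}\big[w_t-\alpha(\nabla f_t(w_t)+e_t)\big].\tag{1}
$$
As in YLZ, we suppose that $\mathbb E\|e_t\|\le\epsilon_t$ and put $E_T=\sum_{t=1}^T\epsilon_t$. The errors may be biased and dependent.

**Assumption 1** (Bounded convex set). The diameter of $\mathcal W$ is at most $R$.

**Assumption 2** (Convexity and smoothness). Each $f_t$ is convex on $\mathcal W$ and has an $L$-Lipschitz gradient there.

**Assumption 3** (Vanishing gradient). The gradient of each cost vanishes at its optimal solution. In the Euclidean setting, this solution $w_t^*$ is an interior point of $\mathcal W$.

### 3.2 Theoretical Analysis

Write $\mathcal R(T)=\sum_{t=1}^T\big(f_t(w_t)-f_t(w_t^*)\big)$ and $V_T=\sum_{t=1}^T\|w_{t+1}^*-w_t^*\|$.

**Theorem 4** (Regret bound on $\mathcal W$). *Under Assumptions 1–3, the update (1) with $0<\alpha<2/L$ satisfies*
$$
\mathbb E[\mathcal R(T)]\le\frac{R^2+2RV_T+2\alpha RE_T}{\alpha(2-\alpha L)}.
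$$

*Proof.* See Appendix A. ∎

## 4 Online Particle-based Variational Inference on Wasserstein Space $\mathcal P_2(\mathcal W)$

We now recall the setting of the main theorem, state a one-step lemma, and deduce the regret bound.

### 4.1 The Wasserstein Space, Couplings and Gradients

For random vectors on a common probability space, $\langle U,V\rangle$ and $\|U\|$ denote the $L^2$ inner product and norm. For vector fields in $L^2(q)$ we write $\langle u,v\rangle_q$ and $\|u\|_q$. The symbol $\mathbb E$ is reserved for the randomness of the algorithm.

The Wasserstein distance is
$$
d(q,p)=\min\{\|X-Y\|:X\sim q,\ Y\sim p\}.
$$
A pair attaining the minimum is an *optimal coupling*. The laws of $(1-s)X+sY$ then form a minimizing geodesic (Ambrosio et al., 2005).

A tangent vector at $q$ is a vector field $u\in L^2(q)$ in the closure of the smooth gradient fields. The exponential map moves every particle along it:
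$$
\operatorname{Exp}_q(u)=(\mathrm{id}+u)_\#q.
$$
The gradient $\nabla F(q)$ is the tangent vector representing the first derivative of $F$. In particular, $\frac{d}{ds}F(\operatorname{Exp}_q(su))\big|_{s=0^+}=\langle\nabla F(q),u\rangle_q$.

### 4.2 The Update and the Assumptions

Let $F_t$ be the cost in round $t$, denoted $c_t+c_t^0$ by YLZ. Their theorem concerns the sequence in $\mathcal P_2(\mathcal W)$ given by
$$
q_{t+1}=\operatorname{Exp}_{q_t}\big(-\alpha(\nabla F_t(q_t)+e_t)\big),\tag{2}
$$
where the tangent vector $e_t$ satisfies $\mathbb E\|e_t\|_{q_t}\le\epsilon_t$. For optimal solutions $q_t^*$, define
$$
\mathcal R(T)=\sum_{t=1}^T\big(F_t(q_t)-F_t(q_t^*)\big),\qquad
V_T=\sum_{t=1}^Td(q_t^*,q_{t+1}^*),\qquad
E_T=\sum_{t=1}^T\epsilon_t.
$$
Assumption 3 now reads $\nabla F_t(q_t^*)=0$. The other two hypotheses of YLZ are the following.

**Assumption 5** (Bounded support). The iterates and the optimal solutions belong to $\mathcal P_2(\mathcal W)$, where $\mathcal W$ is convex with diameter at most $R$.

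All Wasserstein distances are therefore at most $R$. YLZ write this bound as $1+R$.

**Assumption 6** (Geodesic convexity and smoothness). Each $F=F_t$ is geodesically convex and has a geodesically $L$-Lipschitz gradient on $\mathcal P_2(\mathcal W)$. We use this in the usual first-order form:
$$
F(p)\ge F(q)+\langle\nabla F(q)(X),Y-X\rangle\tag{3}
$$
for an optimal coupling $(X,Y)$ of $q$ and $p$, and
$$
F(\operatorname{Exp}_q(u))\le F(q)+\langle\nabla F(q),u\rangle_q+\frac L2\|u\|_q^2\tag{4}
$$
whenever $q$ and $\operatorname{Exp}_q(u)$ belong to $\mathcal P_2(\mathcal W)$.

Inequality (3) says that a convex function lies above its tangent. For (4), put $\varphi(s)=F(\operatorname{Exp}_q(su))$. The Lipschitz condition along this curve gives $\varphi'(s)-\varphi'(0)\le Ls\|u\|_q^2$, and we integrate over $[0,1]$.

YLZ treat the curve traced by each update as a minimizing geodesic. For completeness, Appendix D shows that this convention can be dropped: smoothness along minimizing geodesics alone implies (4).

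### 4.3 Dynamic Regret Bound on $\mathcal P_2(\mathcal W)$

**Lemma 7** (One step). *Under Assumptions 3, 5 and 6, with $0<\alpha<1/L$, every realization of (2) satisfies*
$$
\alpha(1-\alpha L)\big(F_t(q_t)-F_t(q_t^*)\big)\le d(q_t,q_t^*)^2-d(q_{t+1},q_t^*)^2+4\alpha R\|e_t\|_{q_t}.
$$

*Proof.* See Appendix B. ∎

Summing over the rounds gives the main theorem.

**Theorem 8** (Regret bound on $\mathcal P_2(\mathcal W)$). *Under Assumptions 3, 5 and 6, with $0<\alpha<1/L$, every realization of (2) satisfies*
$$
\mathcal R(T)\le\frac{R^2+2RV_T+4\alpha R\sum_{t=1}^T\|e_t\|_{q_t}}{\alpha(1-\alpha L)}.
$$
*Consequently,*
$$
\mathbb E[\mathcal R(T)]\le\frac{R^2+2RV_T+4\alpha RE_T}{\alpha(1-\alpha L)}=\mathcal O(\max(1,E_T,V_T)).
$$

*Proof.* See Appendix C. ∎

For $\alpha=1/(2L)$, the bound is $4LR^2+8LRV_T+8RE_T$. The increasing batch sizes of YLZ correspond to $\epsilon_t=\mathcal O(t^{-\rho/2})$ with $0<\rho<2$. The errors then contribute $\mathcal O(T^{1-\rho/2})$, whereas the term $\sqrt{TE_T}$ would give $\mathcal O(T^{1-\rho/4})$.

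**Remark (step size).** The proof of YLZ divides by $\Phi=2\alpha-3L\alpha^2\zeta$, where $\zeta\ge1$ is a curvature factor, and needs $\Phi>0$. This forces $\alpha<2/(3L)$, so Theorem 8 covers all their step sizes. Some restriction is necessary. Take $\mathcal W=[-1,1]$, $F_t(q)=\frac L2\int x^2\,dq$, $q_1=\delta_1$, $e_t=0$ and $\alpha=2/L$. The iterates alternate between $\delta_1$ and $\delta_{-1}$, so $\mathcal R(T)=LT/2$ although $E_T=V_T=0$.

**Remark (scope).** As in YLZ, the theorem concerns (2) and not its kernel-smoothed implementation. Their smoothness hypothesis is strong: a cost containing the entropy is infinite on discrete measures, so it cannot be smooth on all of $\mathcal P_2(\mathcal W)$. Our proof needs less than the global hypothesis. It uses only that $q_t^*$ is a minimizer, that (3) holds from $q_t$ to $q_t^*$, and that (4) holds for the step actually taken.

## 5 Conclusion

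We proved the dynamic regret bound for OPVI from one coupling, convexity towards the optimum, and smoothness along the update. The bound holds pathwise, is linear in the cumulative error, and has explicit constants that do not involve curvature.

## A Proof of Theorem 4

We use the classical co-coercivity inequality of Baillon and Haddad: for $f=f_t$ and $x,y\in\mathcal W$,
$$
\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.
$$
If $f$ is $C^2$, this holds because $\nabla f(x)-\nabla f(y)=H(x-y)$ for an averaged Hessian $0\preceq H\preceq LI$. The general case follows by mollification for interior $x,y$, and then by continuity up to the boundary.

Put $g=\nabla f_t(w_t)$ and $a=\|w_t-\alpha g-w_t^*\|$. Co-coercivity with $y=w_t^*$, followed by convexity, gives
$$
\begin{aligned}
a^2&\le\|w_t-w_t^*\|^2-\alpha(2-\alpha L)\langle g,w_t-w_t^*\rangle\\
&\le\|w_t-w_t^*\|^2-\alpha(2-\alpha L)\big(f_t(w_t)-f_t(w_t^*)\big).
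\end{aligned}
$$
In particular, $a\le R$. The projection is nonexpansive, so $b=\|w_{t+1}-w_{t+1}^*\|$ is at most $a+\alpha\|e_t\|+\|w_{t+1}^*-w_t^*\|$. Since $a+b\le2R$,
$$
b^2\le a^2+2R\big(\alpha\|e_t\|+\|w_{t+1}^*-w_t^*\|\big).
$$
Insert the bound on $a^2$, sum over $t$, and take expectations. ∎

## B Proof of Lemma 7

Fix a realization and a round $t$, and put $\Delta=F_t(q_t)-F_t(q_t^*)$. Since $\nabla F_t(q_t^*)=0$, inequality (3) shows that $q_t^*$ minimizes $F_t$. In particular, $\Delta\ge0$.

Let $(X,Y)$ be an optimal coupling of $q_t$ and $q_t^*$, and set
$$
g=\nabla F_t(q_t)(X),\qquad e=e_t(X),\qquad v=g+e.
$$
Then $X-\alpha v$ has law $q_{t+1}$. All of $X$, $Y$ and $X-\alpha v$ lie in $\mathcal W$ almost surely, so $\|X-Y\|\le R$ and $\|\alpha v\|\le R$.

*Coupling.* The pair $(X-\alpha v,Y)$ couples $q_{t+1}$ and $q_t^*$. Hence
$$
d(q_{t+1},q_t^*)^2\le\|X-\alpha v-Y\|^2=d(q_t,q_t^*)^2-2\alpha\langle v,X-Y\rangle+\alpha^2\|v\|^2.\tag{B.1}
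$$

*Convexity.* By (3) and Cauchy–Schwarz,
$$
\Delta\le\langle g,X-Y\rangle\le\langle v,X-Y\rangle+R\|e\|.\tag{B.2}
$$

*Smoothness.* By minimality of $q_t^*$, then (4), and then $g=v-e$ with Cauchy–Schwarz,
$$
-\Delta\le F_t(q_{t+1})-F_t(q_t)\le-\alpha\langle g,v\rangle+\frac{L\alpha^2}{2}\|v\|^2\le-\frac{\alpha(2-\alpha L)}{2}\|v\|^2+R\|e\|.\tag{B.3}
$$

Use (B.2) for the middle term of (B.1) and (B.3) for the last term:
$$
\begin{aligned}
d(q_{t+1},q_t^*)^2-d(q_t,q_t^*)^2
&\le-2\alpha\big(\Delta-R\|e\|\big)+\frac{2\alpha}{2-\alpha L}\big(\Delta+R\|e\|\big)\\
&=-\frac{2\alpha(1-\alpha L)}{2-\alpha L}\,\Delta+2\alpha\Big(1+\frac1{2-\alpha L}\Big)R\|e\|\\
&\le-\alpha(1-\alpha L)\Delta+4\alpha R\|e\|.
\end{aligned}
$$
The last line uses $\Delta\ge0$ and $1<2-\alpha L<2$. Since $\|e\|=\|e_t\|_{q_t}$, the lemma follows. ∎

## C Proof of Theorem 8

Put $D_t=d(q_t,q_t^*)$. The numbers $D_{t+1}$ and $d(q_{t+1},q_t^*)$ are at most $R$, and by the triangle inequality they differ by at most $d(q_t^*,q_{t+1}^*)$. Their squares therefore differ by at most $2R\,d(q_t^*,q_{t+1}^*)$, and Lemma 7 gives
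$$
\alpha(1-\alpha L)\big(F_t(q_t)-F_t(q_t^*)\big)\le D_t^2-D_{t+1}^2+2R\,d(q_t^*,q_{t+1}^*)+4\alpha R\|e_t\|_{q_t}.
$$
Summing over $t=1,\dots,T$ and using $D_1\le R$ proves the first bound. Taking expectations proves the second. ∎

## D Supplement: Smoothness Along Minimizing Geodesics Suffices

This appendix is needed only if the Lipschitz condition is restricted to minimizing geodesics while the updates are allowed to follow non-minimizing curves. Convexity and integration along minimizing geodesics then give
$$
0\le F(p)-F(q)-\langle\nabla F(q)(X),Y-X\rangle\le\frac L2\|Y-X\|^2\tag{D.1}
$$
for every optimal coupling $(X,Y)$ of $q,p\in\mathcal P_2(\mathcal W)$. In particular, $F$ is continuous. We deduce (4), using the local optimality of discrete interpolations as in Cavagnari et al. (2023) and Parker (2024).

For $\mathcal W$-valued random vectors $X_0,X_1$, put $X_s=(1-s)X_0+sX_1$ and
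$$
\psi(s)=F(\operatorname{law}X_s)-\frac L2s^2\|X_1-X_0\|^2,\qquad 0\le s\le1.
$$
We claim that the continuous function $\psi$ is concave.

Suppose first that $X_0$ and $X_1$ take finitely many values. Fix $s\in(0,1)$, and let $S$ be the finite support of the law of $X_s$. For $r$ near $s$, the point $X_s$ is almost surely a nearest point of $S$ to $X_r$. Thus $(X_s,X_r)$ is an optimal coupling. By (D.1), there is a number $b_s$ such that
$$
\psi(r)\le\psi(s)+b_s(r-s)\qquad\text{for all $r$ near $s$}.
$$
If $\psi$ fell below one of its chords, their difference would have a leftmost minimizer in the interior of the chord's interval. The displayed bound, applied on both sides of that point, would make the difference locally constant there. This contradicts the choice of the leftmost minimizer, so $\psi$ is concave.

In general, approximate $X_0$ and $X_1$ in $L^2$ by random vectors with finitely many values in $\mathcal W$. By continuity of $F$, the corresponding functions converge pointwise to $\psi$, which is therefore concave.

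Finally, take $X_0\sim q$ and $X_1=X_0+u(X_0)$. Concavity gives $\psi(1)\le\psi(0)+\psi'(0^+)$, and $\psi'(0^+)=\langle\nabla F(q),u\rangle_q$. This is (4). ∎
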